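# A short analysis of the greedy heuristic for the generalized assignment problem with flexible jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rainwater, Geunes, and Romeijn proposed a price-based heuristic for the Generalized Assignment Problem with Flexible Jobs. They showed it to be asymptotically feasible and optimal with probability one when the number of agents is fixed, the jobs are i.i.d. with bounded parameters and continuously distributed profits, and the capacities grow linearly and satisfy an excess capacity condition. We give a short, self-contained proof of both versions of this result, for agent-independent and for agent-dependent requirements. The proof never uses a solution of the primal linear relaxation. Feasibility is obtained by raising one price slightly, and near-optimality by discounting all prices slightly. We assume that no assignment consumes a negative amount of capacity. The original proof uses this tacitly, and we show that the result is false without it.

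*Keywords:* Generalized assignment problem; Lagrangian heuristics; Asymptotic feasibility; Asymptotic optimality

## 1. Introduction

Greedy methods have long been used for the Generalized Assignment Problem (GAP), in which indivisible jobs are distributed over capacitated agents. Martello and Toth [5] proposed ranking the jobs by the advantage of their best agent over their second best. Romeijn and Romero Morales [8] measured this advantage using prices on capacity and obtained asymptotic optimality on random instances. Related probabilistic analyses are due to Dyer and Frieze [3] and Romeijn and Piersma [7]. Rainwater, Geunes, and Romeijn [6] carried the approach over to the *Generalized Assignment Problem with Flexible Jobs* (GAPFJ), where the size of each job is also a decision.

The main result of [6] is that their heuristic is asymptotically feasible and optimal with probability one, under the stochastic model recalled in Section 3.2. In general, the prices are optimal dual multipliers of a linear relaxation with slightly reduced capacities [6, Theorem 3.7]. No reduction is needed if the job requirements do not depend on the agent [6, Theorem 3.5]. The proof compares the heuristic with an optimal solution of the relaxation. It shows that this solution is unique, describes it by complementary slackness, counts its basic variables, and proves that the reduction has little effect on the optimal value. It also relies on two theorems of [7].

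The closest later analyses that we know of make the same comparison. Vujanic et al. [9] treat capacity reduction for general separable mixed-integer programs, assuming unique primal and dual optima (see also Falsone et al. [4]). In online allocation, Devanur and Hayes [2] and Agrawal, Wang, and Ye [1] use the fact that generic profits leave at most as many ties as there are resources. Complementary slackness then shows that the decisions induced by optimal prices nearly agree with a primal optimum [1, Lemma 1].

In this paper we show that the comparison can be dropped. We borrow the observation about ties from [1,2], and use only that the prices $\lambda$ minimize an explicit function. Raising one price cannot decrease this function, which shows that the jobs preferring that agent fit. Replacing $\lambda$ by $(1-\varepsilon)\lambda$ cannot decrease it either, which shows that the jobs with a preferred agent earn almost the optimal profit. Strong duality, complementary slackness, uniqueness, basic solutions, and the convergence of optimal values are not needed. The only outside result used in the proofs is the strong law of large numbers.

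The argument covers every optimal dual vector and every way of breaking ties. It also shows that a capacity reduction of constant size is enough, whereas [6] requires one that tends to infinity. We make explicit one hypothesis that [6] uses without stating it, namely that the total consumption of an assignment is nonnegative.

Section 2 states the problem and proves two deterministic lemmas. Section 3 describes the heuristic, derives both guarantees, and shows that the sign hypothesis cannot be removed. Section 4 concludes.

## 2. The problem and its dual function

### 2.1. Model formulation

There are $m$ agents with capacities $b_1,\dots,b_m$, and $n$ jobs. Each job $j$ must be given to one agent $i$ at a size $v\in[\ell_{ij},u_{ij}]$. It then earns the *profit* $p_{ij}+r_{ij}v$ and has *consumption* $a_{ij}+v$. The GAPFJ asks for the largest total profit such that the total consumption at each agent $i$ is at most $b_i$. We denote this value by $Z^*$, with $Z^*=-\infty$ for an infeasible instance. We assume that, for all $i$, $j$, and $v\in[\ell_{ij},u_{ij}]$,

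$$0<\underline C\le p_{ij}+r_{ij}v\le\bar C,\qquad 0\le r_{ij}\le \bar R,\qquad 0<u_{ij}-\ell_{ij}\le\bar D,\qquad 0\le a_{ij}+\ell_{ij}\le W. \tag{1}$$

Given prices $\lambda\in\mathbb R^m_+$, the *pseudo-profit* of an assignment is $p_{ij}+r_{ij}v-\lambda_i(a_{ij}+v)$. Its maximum over the size $v$ is denoted by $f_\lambda(i,j)$ and is attained at

$$v_{ij}(\lambda)=\begin{cases}u_{ij}&\text{if } r_{ij}>\lambda_i\\ \ell_{ij}&\text{if } r_{ij}\le\lambda_i.\end{cases} \tag{2}$$

We call the $2m$ pairs $(i,v)$ with $v\in\{\ell_{ij},u_{ij}\}$ the *options* of job $j$. An option is *best* at $\lambda$ if its pseudo-profit equals $F_j(\lambda)=\max_i f_\lambda(i,j)$. For $\delta\ge0$, define

$$\Phi_\delta(\lambda)=\sum_{i=1}^m\lambda_i(b_i-n\delta)+\sum_{j=1}^nF_j(\lambda).$$

In [6] the prices come from a linear program $(\mathrm{LP}'(\delta))$. This program spreads each job over its options with nonnegative weights that sum to one, and gives agent $i$ the capacity $b_i-n\delta$. Its dual minimizes $\sum_i\lambda_i(b_i-n\delta)+\sum_j\mu_j$ subject to $\lambda\ge0$ and $\mu_j\ge F_j(\lambda)$ for all $j$. The *optimal dual vectors* of $(\mathrm{LP}'(\delta))$ are therefore the minimizers of $\Phi_\delta$ on $\mathbb R^m_+$. We need nothing else about this program.

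### 2.2. Analysis of the dual function

Let $S=\{\lambda\ge0:\sum_i\lambda_i=1\}$. Following [7], we measure the excess capacity of an instance by

$$\Delta_n=\min_{\lambda\in S}g_n(\lambda),\qquad\text{where}\quad g_n(\lambda)=\frac1n\left(\sum_{i=1}^m\lambda_ib_i-\sum_{j=1}^n\min_i\lambda_i(a_{ij}+\ell_{ij})\right).$$

The first lemma bounds the cost of reducing the capacities. It is a multiplicative form of the usual estimate under a Slater condition (compare [6, Appendix] and [9, Theorem 3.3]).

**Lemma 2.1.** *If $0\le\delta<\Delta_n$, then $\Phi_\delta$ has a minimizer on $\mathbb R^m_+$, and $\Phi_\delta(\lambda)\ge(1-\delta/\Delta_n)Z^*$ for all $\lambda\ge0$.*

**Proof.** The profit of a feasible solution is its total pseudo-profit plus the price of the capacity it uses. Hence $Z^*\le\Phi_0(\lambda)$. Since profits are positive, we have $F_j(\lambda)\ge-\min_i\lambda_i(a_{ij}+\ell_{ij})$. As $g_n$ is positively homogeneous, this gives

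$$\Phi_0(\lambda)\ge ng_n(\lambda)\ge n\Delta_n\sum_i\lambda_i.$$

Therefore

$$\Phi_\delta(\lambda)=\Phi_0(\lambda)-n\delta\sum_i\lambda_i\ge\left(1-\frac{\delta}{\Delta_n}\right)\Phi_0(\lambda),$$

which proves the inequality. The two displays also show that the continuous function $\Phi_\delta$ tends to infinity with $\sum_i\lambda_i$, so it has a minimizer. □

Fix $\lambda$. We call job $j$ *decided* if exactly one agent $i_j$ maximizes $f_\lambda(\cdot,j)$, and we let $\mathcal N$ be the set of decided jobs. The *preferred option* of $j\in\mathcal N$ is agent $i_j$ with the size given by (2). We denote its profit by $c_j$ and its consumption by $w_j$. A job is *tied* if it has more than one best option. A job that is not tied is decided, and its only best option is the preferred one.

The next lemma is the core of the proof. It applies the first-order condition for a minimum in $m+1$ directions.

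**Lemma 2.2.** *Let $\lambda$ minimize $\Phi_\delta$ on $\mathbb R^m_+$, and suppose that at most $m$ jobs are tied at $\lambda$. Then*

(i) $\displaystyle\sum_{j\in\mathcal N:\ i_j=i}w_j\le b_i-n\delta$ *for every agent $i$;*

(ii) $\displaystyle\sum_{j\in\mathcal N}c_j\ge\Phi_\delta(\lambda)-m\bar C$.

**Proof.** (i) Obtain $\lambda'$ by raising $\lambda_i$ by a small $\varepsilon>0$. A decided job with $i_j=i$ keeps its agent and, by (2), its size. Thus its $F_j$ falls by $\varepsilon w_j$. No other $F_j$ rises, because consumptions are nonnegative. Hence

$$0\le\Phi_\delta(\lambda')-\Phi_\delta(\lambda)\le\varepsilon\Big(b_i-n\delta-\sum_{j\in\mathcal N:\ i_j=i}w_j\Big).$$

(ii) Let $\lambda'=(1-\varepsilon)\lambda$ with $0<\varepsilon<1$, and let $c_j'$ be the profit of a best option of job $j$ at $\lambda'$. The pseudo-profit of this option at $\lambda'$ is $1-\varepsilon$ times its pseudo-profit at $\lambda$, plus $\varepsilon c_j'$. Thus $F_j(\lambda')\le(1-\varepsilon)F_j(\lambda)+\varepsilon c_j'$, and

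$$\Phi_\delta(\lambda)\le\Phi_\delta(\lambda')\le(1-\varepsilon)\Phi_\delta(\lambda)+\varepsilon\sum_{j=1}^nc_j'.$$

It follows that $\Phi_\delta(\lambda)\le\sum_jc_j'$. For small $\varepsilon$, every job that is not tied at $\lambda$ keeps its best option, so $c_j'=c_j$. These jobs contribute at most $\sum_{j\in\mathcal N}c_j$, and the tied jobs contribute at most $m\bar C$. □

## 3. Asymptotic optimality of the heuristic

### 3.1. Description of the heuristic

We recall the heuristic of [6], in the basic implementation analyzed there. It takes prices $\lambda\ge0$ as input. At every moment, $b_i'$ denotes the unused capacity of agent $i$. Any choice left open may be made arbitrarily.

**Greedy phase**

*Step 0.* Start with no job assigned and with $\mathcal I_j=\{1,\dots,m\}$ for all $j$.

*Step 1.* For each unassigned job $j$, choose $i_j\in\mathcal I_j$ maximizing $f_\lambda(\cdot,j)$. Compute its *desirability* $\rho_j=f_\lambda(i_j,j)-\max_{i\in\mathcal I_j\setminus\{i_j\}}f_\lambda(i,j)$, where $\max\varnothing=-\infty$.

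*Step 2.* Take an unassigned job $j$ of largest desirability and let $i=i_j$. If $a_{ij}+\ell_{ij}\le b_i'$, go to Step 3. If not, put $\mathcal I_j=\{k:a_{kj}+\ell_{kj}\le b_k'\}$. End the phase if this set is empty, and otherwise go to Step 1.

*Step 3.* Give job $j$ to agent $i$ at size $\min\{v_{ij}(\lambda),\,b_i'-a_{ij}\}$. Go to Step 1 if unassigned jobs remain.

This phase terminates, since a job can fail the test in Step 2 at most once between consecutive assignments. The second phase is run only if the set $\tilde{\mathcal J}$ of jobs left unassigned is nonempty.

**Improvement phase**

*Step 4.* Let $\bar a'$ be the largest value of $a_{ij}+\ell_{ij}$ over all agents $i$ and all $j\in\tilde{\mathcal J}$. Let $\mathcal A$ be the set of jobs assigned above their lower bounds.

*Step 5.* Choose an inclusion-minimal $\mathcal A'\subseteq\mathcal A$ such that shrinking its jobs to their lower bounds would give

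$$\sum_{i=1}^mb_i'\ge(|\tilde{\mathcal J}|+m)\,\bar a'. \tag{3}$$

If there is none, take $\mathcal A'=\mathcal A$.

*Step 6.* Shrink the jobs of $\mathcal A'$ to their lower bounds.

*Step 7.* Place the jobs of $\tilde{\mathcal J}$ one at a time, each at its lower bound with any agent that has room, and report failure if there is no such agent. Sizes may afterwards be increased within their bounds and the capacities.

As in [1], an instance is in *general position* if at most $m$ jobs are tied at every price vector. For such instances, the two lemmas describe how the greedy phase begins.

**Theorem 3.1.** *Consider an instance in general position that satisfies (1). Let $0\le\delta<\Delta_n$, and let $\lambda$ be any minimizer of $\Phi_\delta$ on $\mathbb R^m_+$. Then the greedy phase begins by giving every decided job its preferred option. At that point*

(i) *at most $m$ jobs are unassigned;*

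(ii) *every agent has at least $n\delta$ units of unused capacity;*

(iii) *the profit collected is at least $(1-\delta/\Delta_n)Z^*-m\bar C$.*

**Proof.** Initially $\rho_j>0$ for the decided jobs and $\rho_j=0$ for the others. The decided jobs therefore come first, as long as the test in Step 2 does not fail. By Lemma 2.2(i) their preferred options fit together. Since consumptions are nonnegative, they also fit one after another in any order. So the test does not fail for these jobs, and Step 3 gives them their preferred sizes.

Claim (i) holds because every job that is not decided is tied. Claim (ii) is Lemma 2.2(i), and claim (iii) combines Lemmas 2.1 and 2.2(ii). □

### 3.2. Probabilistic analysis

We use the stochastic model of [6], writing random parameters in capitals. The number of agents is fixed, and $b_i=\beta_in$ with constants $\beta_i>0$. Job $j$ is described by five $m$-vectors $(P_j,R_j,A_j,L_j,D_j)$, and its upper bounds are $U_j=L_j+D_j$. The $n$th instance consists of the first $n$ jobs of an i.i.d. sequence with the following properties.

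(M1) All parameters lie in compact intervals, whose endpoints are marked by lower and upper bars. Moreover, $\underline R,\underline L\ge0$, $\underline D>0$, and $\underline P+\underline R\,\underline L>0$.

(M2) Conditionally on the *requirements* $(A_j,L_j,D_j)$, the vector $(P_j,R_j)$ has a density.

(M3) We have $\Delta=\min_{\lambda\in S}g(\lambda)>0$, where $g(\lambda)=\sum_i\lambda_i\beta_i-E\big(\min_i\lambda_i(A_{i1}+L_{i1})\big)$.

(M4) We have $A_{ij}+L_{ij}\ge0$ for all $i$ and $j$.

Conditions (M1)–(M3) are the ones stated in [6]. Condition (M4) still permits negative $A_{ij}$, and we return to it in Section 3.3. Every instance satisfies (1) with

$$\underline C=\underline P+\underline R\,\underline L,\qquad\bar C=\bar P+\bar R(\bar L+\bar D),\qquad W=\bar A+\bar L.$$

Let $Z_n^*$ and $Z_n^{\mathrm H}$ be the optimal and heuristic values of the $n$th instance. The heuristic is *asymptotically feasible and optimal* if, with probability one, it returns a feasible solution for all large $n$ and $(Z_n^*-Z_n^{\mathrm H})/Z_n^*\to0$. A feasible instance has $n\underline C\le Z_n^*\le n\bar C$, so the last condition amounts to $Z_n^*-Z_n^{\mathrm H}=o(n)$.

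Randomness enters the proof only through the following lemma. Part (i) is the observation of [1,2], and part (ii) goes back to [7]. We prove both.

**Lemma 3.2.** *Under (M1)–(M4), with probability one, (i) every instance is in general position, and (ii) $\Delta_n\to\Delta$.*

**Proof.** (i) Fix $m+1$ jobs and two distinct options for each, an option being specified by an agent and an endpoint. There are countably many such choices. Condition on the requirements of these jobs.

Suppose that at some $\lambda$ the two options of each job have equal pseudo-profit. Then $X=M\lambda$, where $X\in\mathbb R^{m+1}$ lists the differences in profit and $M$ is an $(m+1)\times m$ matrix determined by the requirements. The entry of $X$ for job $j$ is a nonzero linear form in $(P_j,R_j)$. Indeed, it contains a term $\pm P_{ij}$ if the two agents differ, and it equals $\pm D_{ij}R_{ij}$ if they coincide. The entries are conditionally independent, so $X$ has a conditional density by (M2). It therefore lies with probability zero in the range of $M$, which is a proper subspace of $\mathbb R^{m+1}$.

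(ii) By the strong law of large numbers, with probability one $g_n\to g$ at every rational point of $S$. All these functions are Lipschitz in the 1-norm with the same constant $W+\max_i\beta_i$. The convergence is therefore uniform on the compact set $S$, and the minima converge. □

In the next two proofs we fix a realization for which both conclusions of Lemma 3.2 hold.

#### 3.2.1. Agent-independent requirements

Suppose that $A_{ij}$, $L_{ij}$, and $D_{ij}$ do not depend on $i$. In this case the improvement phase makes room for the last jobs, and we obtain [6, Theorem 3.5].

**Theorem 3.3.** *Assume (M1)–(M4) and agent-independent requirements. With probability one, the following holds for all large $n$. The program $(\mathrm{LP}'(0))$ has an optimal dual vector, and for any such vector $\lambda$ the heuristic returns a feasible solution with*

$$Z_n^*-Z_n^{\mathrm H}\le m\bar C+\bar R\,(2mW+\bar D).$$

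*In particular, the heuristic is asymptotically feasible and optimal.*

**Proof.** Let $n$ be so large that $n\Delta_n>2W$. Lemma 2.1 and Theorem 3.1 then apply with $\delta=0$. Further assignments only add profit, so the greedy phase ends with $|\tilde{\mathcal J}|\le m$ and a profit of at least $Z_n^*-m\bar C$. If $\tilde{\mathcal J}$ is empty, we are done.

Otherwise, note that the right-hand side of (3) is at most $2mW$. Shrinking all jobs of $\mathcal A$ would leave a total unused capacity of at least

$$\sum_{i=1}^mb_i-\sum_{j=1}^n(a_{1j}+\ell_{1j})=mn\,g_n\!\left(\tfrac1m,\dots,\tfrac1m\right)\ge mn\Delta_n>2mW.$$

Hence Step 5 achieves (3). By the minimality of $\mathcal A'$, Step 6 gives up at most $2mW+\bar D$ units of size, and each unit costs at most $\bar R$.

Each placement in Step 7 uses at most $\bar a'$ units of capacity. By (3), the total unused capacity is therefore at least $m\bar a'$ before every placement, so some agent has room. Thus Step 7 succeeds, and it does not lower the profit. □

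#### 3.2.2. Agent-dependent requirements

In the general case the prices are computed with reduced capacities, while the heuristic is run with the true ones. The next theorem contains [6, Theorem 3.7], which assumes $\delta_n\to0$ and $n\delta_n\to\infty$.

**Theorem 3.4.** *Assume (M1)–(M4). Let $\delta_n\to0$, with $n\delta_n\ge W$ for all large $n$. With probability one, the following holds for all large $n$. The program $(\mathrm{LP}'(\delta_n))$ has an optimal dual vector, and for any such vector $\lambda$ the greedy phase alone returns a feasible solution with*

$$Z_n^*-Z_n^{\mathrm H}\le\bar C\left(m+\frac{2n\delta_n}{\Delta}\right).$$

*In particular, the heuristic is asymptotically feasible and optimal.*

**Proof.** Let $n$ be so large that $W/n\le\delta_n<\Delta/2\le\Delta_n$. Lemma 2.1 and Theorem 3.1 then apply with $\delta=\delta_n$. Once the decided jobs are placed, at most $m$ jobs remain, and each of the $m$ agents has at least $W$ units of unused capacity.

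While one of these remaining jobs is unassigned, some agent has received none of them. That agent has room for any job at its lower bound. Step 2 therefore never produces an empty set, and the greedy phase assigns all jobs. The last assignments only add profit, so the bound follows from Theorem 3.1(iii) and $Z_n^*\le n\bar C$. □

**Remark 1.** The choice $\delta_n=W/n$ is allowed in Theorem 3.4. With it, the absolute error is eventually at most the constant $\bar C(m+2W/\Delta)$.

**Remark 2.** Both theorems remain true if a new instance is drawn for each $n$. In Lemma 3.2(ii), one replaces the strong law by Hoeffding's inequality and the Borel–Cantelli lemma.

### 3.3. Negative resource consumption

The model of [6] does not restrict the sign of $a_{ij}$. However, the proof of [6, Theorem 3.1] takes for granted that assignments belonging to a feasible solution can be made one at a time without exceeding a capacity. This is where (M4) is used. The following example shows that both guarantees fail under (M1)–(M3) alone.

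Let $m=2$, $(\beta_1,\beta_2)=(2,5)$, $L_{ij}=0$, and $D_{ij}=1$. A job is *heavy* or *light* with equal probability, and $A_{1j}=A_{2j}$ equals $4$ or $-4$ accordingly. Given the type, the profit parameters are independent and uniformly distributed:

- $R_{1j}$ and $R_{2j}$ on $[0,1]$, and $P_{2j}$ on $[1,2]$;
- $P_{1j}$ on $[10,11]$ for a heavy job, and on $[4,5]$ for a light job.

Conditions (M1) and (M2) hold. Since $E(\min_i\lambda_iA_{i1})\le\lambda_1E(A_{11})=0$, we also have $\Delta\ge2$.

Giving every job to agent 1 at size 1 maximizes the profit of each job. With probability one, this consumes $(1+o(1))n$ units. Let $\delta_n\to0$, possibly with $\delta_n=0$. For large $n$ this solution is optimal and leaves both reduced capacities slack. Bounding each $F_j(\lambda)$ from below by the pseudo-profit of this assignment shows that $\lambda=0$ is the only minimizer of $\Phi_{\delta_n}$.

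At $\lambda=0$, heavy jobs have desirability at least 7 and light jobs at most 5, so all heavy jobs are handled first. Agent 1 takes at most $2n/5+1$ of them. The other $(1/10-o(1))n$ go to agent 2, at a loss of at least 7 each. The greedy phase then assigns all light jobs, so the improvement phase is not run. Since $Z_n^*\le12n$, the relative error does not tend to zero.

## 4. Summary and concluding remarks

We have reproved both guarantees of [6] in their stochastic model, with the nonnegativity of consumption made explicit. The feasibility and the profit of all but $m$ assignments follow from two small changes to an optimal price vector. The last $m$ jobs are placed by a counting argument. Probability is used only to rule out more than $m$ ties and to keep $\Delta_n$ away from zero. Asymptotic feasibility and optimality therefore also hold, with the same choices of prices, for any deterministic sequence of instances in general position that has a fixed number of agents, satisfies (1) with fixed constants, and has $\liminf_n\Delta_n>0$.
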